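# Boundedness of the minimal controllability time under a convex state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a system $\dot y=F(y)+Bu$ with unrestricted controls that is controllable inside a bounded open convex set, and ask whether the minimal controllability time is bounded independently of the endpoints. If the drift is affine and the boundary is of class $C^{1,\mathrm{Dini}}$, it always is. If the drift is of class $C^{1,1}$ and the set is strongly convex with $C^{1,\mathrm{Dini}}$ boundary, it is bounded if and only if a non-linear form of the Kalman condition holds. Both results are valid for every co-dimension of the range of $B$. The Dini condition is sharp for every linear system that satisfies the Kalman condition and has fewer controls than states. The results follow from an estimate of the growth of the time near a $C^1$ boundary. A rigid body with one torque serves as an example.

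## 1. Introduction

This paper concerns the worst case of the minimal controllability time for systems with non-linear drift, unrestricted linear control and a bounded convex state constraint. Suppose that every interior point can be steered to every other one without leaving the interior. Can all these transfers be made within one and the same time?

The question is suggested by the work of Bezborodov, Di Persio and Muradore [2]. When the range of the control matrix has co-dimension one, they express the controllability time as the integral of the reciprocal of the largest available speed. For a controllable system in a strictly convex set, this speed vanishes at both ends of the projected set. The worst case is therefore an improper integral, whose convergence depends on both the drift and the boundary. In higher co-dimension, [2] gives a lower bound by a similar integral and an upper bound in terms of a class of auxiliary solutions. These bounds do not decide the question.

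We answer it in every co-dimension, assuming that the normal to the boundary is Dini continuous and that either the drift is affine or the set is strongly convex and the drift is $C^{1,1}$. The time is then bounded exactly when an adjoint equation, formed from the drift and the support points of the set, has no non-zero solution that stays orthogonal to the control directions. For affine drift this is the Kalman condition, which follows from controllability. If the boundary is only $C^1$, the same condition separates sublogarithmic growth of the time from growth that is at least logarithmic. Finally, for every linear system satisfying the Kalman condition with fewer controls than states, and every concave modulus of continuity that is not Dini, we construct a set of that regularity in which the system is controllable and the time is unbounded.

The closest general result we know is due to Jouan [7]: a smooth controllable system on a compact manifold is controllable in bounded time. Our state space is open, and the difficulty lies at its boundary. Lohéac, Trélat and Zuazua [10] study the positivity of the minimal time for state-constrained linear systems. Helwa and Caines [5] give conditions for an affine system to be controllable in the interior of a polytope, see also [6]. Their definition requires a uniform bound on the controls but not on the time.

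The usual way to leave a boundary quickly is Soner's inward pointing condition [12]. It is never available here, because controllability forces all velocities to be tangent at some boundary points (Lemma 3.1). Colombo, Khalil and Rampazzo [4] replace it by a condition on a first Lie bracket, for systems that are driftless near such points. We place no restriction on the length of the brackets involved. The Dini threshold has an analogue in the Hopf–Oleinik lemma for convex domains [1], although we use no elliptic theory.

From [2] we take the splitting into slow and fast directions and the projected auxiliary equation. We measure the distance from the state to a moving supporting hyperplane, whose normal comes from an approximate maximum principle. This distance satisfies a scalar differential inequality, which takes over the role of the integral formula of [2].

Section 2 contains the setting and the assumptions. The results are proved in Section 3 and applied in Section 4. Section 5 lists some remaining questions.

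## 2. Problem formulation

Consider the system
$$\dot y(t)=F(y(t))+Bu(t),\qquad y(t)\in\mathcal C\subset\mathbb R^n, \tag{1}$$
where $B$ is an $n\times m$ matrix of rank $m$, $1\le m<n$, and $u\in L^\infty$. Let $H=(\operatorname{ran}B)^\perp$, let $P$ be the orthogonal projection on $H$, and let $Q=I-P$. A *trajectory* is a solution of (1). Equivalently, it is a Lipschitz curve in $\mathcal C$ with $P\dot y=PF(y)$ a.e.

Let $T_{\mathcal C}(y^0,y^1)$ be the infimum of the positive durations of trajectories from $y^0$ to $y^1$. The system is *controllable* if $T_{\mathcal C}$ is finite on $\mathcal C\times\mathcal C$. We ask when $T_{\mathcal C}$ is bounded.

The system $\dot y_1=y_2$, $\dot y_2=u$ shows that the two properties differ. In the unit disc, the largest speed of $y_1$ is $\sqrt{1-y_1^2}$, so crossing the whole disc takes time $\pi$. In the square $|y_1|+|y_2|<1$ the system is still controllable. The speed is now $1-|y_1|$, and the time is unbounded.

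**Condition 2.1.** The set $\mathcal C$ is bounded, open and convex, contains the origin, and has a $C^1$ boundary.

**Condition 2.2.** The field $F$ is differentiable, and $F$ and $DF$ are Lipschitz.

Only the values of $F$ near $\overline{\mathcal C}$ matter, so polynomial fields are allowed. Let $\gamma$ be the gauge of $\mathcal C$, and put
$$\sigma(p)=\max_{y\in\overline{\mathcal C}}\langle p,y\rangle,\qquad \mathcal C(p)=\{x\in\overline{\mathcal C}:\langle p,x\rangle=\sigma(p)\},\qquad \Sigma=\{p\in H:\sigma(p)=1\}.$$
Note that $\sigma(p)$ is comparable to $|p|$.

**Condition 2.3.** Either $F$ is affine, or $\mathcal C$ is *strongly convex*, meaning that for some $\mu>0$
$$\langle p,x-y\rangle\ge\mu|p|\,|x-y|^2\qquad\text{for all }p\neq0,\ x\in\mathcal C(p),\ y\in\overline{\mathcal C}.$$

These three conditions are in force unless stated otherwise. The letters $c,L,M$ denote positive constants that may change from line to line.

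The *depth* of a point is
$$d(y)=1-\max\{\langle p,y\rangle: p\in H,\ \sigma(p)\le1\}. \tag{2}$$
Thus $1-d(y)$ is the gauge of $P\mathcal C$ at $Py$. The function $d$ is concave and Lipschitz, depends only on $Py$, and satisfies $0<d\le1$ on $\mathcal C$. It vanishes on the *rim* $\bigcup_{p\in\Sigma}\mathcal C(p)$.

For $s\in[0,1]$, let $\rho(s)$ be the largest $r\ge0$ such that
$$(1-s)x+v\in\overline{\mathcal C}\qquad\text{whenever } p\in\Sigma,\ x\in\mathcal C(p),\ v\perp p,\ |v|\le r .$$
The function $\rho$ is concave and $\rho(s)\ge cs$. In particular, $s/\rho(s)$ is non-decreasing. Set
$$\Psi(s)=\int_s^1\frac{dr}{\rho(r)},\qquad 0<s\le1. \tag{3}$$

A *modulus* is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$. The boundary is $C^{1,\omega}$ if its unit normal has modulus of continuity $O(\omega)$. It is $C^{1,\mathrm{Dini}}$ if this holds with $\int_0^1\omega(r)\,dr/r<\infty$. By Lemma A1 in the Appendix, $\Psi(s)=o(\log(1/s))$ as $s\to0$, and $\Psi$ is bounded when the boundary is $C^{1,\mathrm{Dini}}$.

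For $p\ne0$ put $A(p)=DF(x)$, where $x\in\mathcal C(p)$. By Condition 2.3 this is well defined and continuous in $p$. The criterion for boundedness is the following.

**Condition (K).** The equation
$$\dot p=-A(p)^\top p \tag{4}$$
has no solution $p:\mathbb R\to H\setminus\{0\}$.

For $F(y)=Ay+a$ this is the Kalman condition on $(A,B)$.

Condition 2.3 is used through the following estimates. Let $q\in\Sigma$, $x\in\mathcal C(q)$, $y\in\overline{\mathcal C}$ and $\theta=1-\langle q,y\rangle$. Then, for $\zeta\in\{x,y\}$,
$$|\langle q,F(x)-F(y)-DF(\zeta)(x-y)\rangle|\le L\theta,\qquad |DF(y)-A(q)|\le L\sqrt\theta. \tag{5}$$
Indeed, both left-hand sides vanish for affine $F$, while strong convexity gives $|x-y|^2\le M\theta$.

Replacing $F$ by $-F$ interchanges the arguments of $T_{\mathcal C}$ and preserves all the conditions above. We call this *time reversal*.

## 3. Reduction to a scalar inequality

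We begin with three consequences of controllability.

**Lemma 3.1.** *Let the system be controllable.*

*(i) For every $p\in\Sigma$ there is $x\in\mathcal C(p)$ with $\langle p,F(x)\rangle=0$.*

*(ii) For every $s>0$, $T_{\mathcal C}$ is bounded on the pairs of points of depth at least $s$.*

*(iii) Every point of $\mathcal C$ is the endpoint of a trajectory of any prescribed duration.*

**Proof.** (i) Otherwise $\langle p,F\rangle$ has a strict sign on the compact convex set $\mathcal C(p)$, and hence on a cap $\{y\in\overline{\mathcal C}:\langle p,y\rangle\ge1-\varepsilon\}$. Since $\frac{d}{dt}\langle p,y\rangle=\langle p,F(y)\rangle$, the hyperplane $\langle p,y\rangle=1-\varepsilon/2$ can be crossed in only one direction. This contradicts controllability.

(ii) We use a standard category argument. Let $R_k$ be the set of points reached from $0$ in time at most $k$ by $k$-Lipschitz trajectories in $(1-1/k)\overline{\mathcal C}$. These sets are compact by the Arzelà–Ascoli theorem, and they cover $\mathcal C$. By Baire's theorem, one of them has an interior point $a$.

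Any $y\in\mathcal C$ is reached from $a$ by some control. Since $\mathcal C$ is open, the same control carries a small neighbourhood of $a$ onto a neighbourhood of $y$ without leaving $\mathcal C$. Hence $T_{\mathcal C}(0,\cdot)$ is bounded on compact subsets of $\mathcal C$.

If $d(y)\ge s$, there is $y'\in(1-s)\overline{\mathcal C}$ with $Py'=Py$. Let the $Q$-component run from $Qy'$ to $Qy$ at constant speed in a short time, and solve for the $P$-component backwards from $Py$. The resulting trajectory is close to the segment $[y',y]$, ends at $y$, and starts in the compact set $(1-s/2)\overline{\mathcal C}$. So $T_{\mathcal C}(0,\cdot)$ is bounded on $\{d\ge s\}$. Time reversal and the triangle inequality give (ii).

(iii) Repeat a closed trajectory through the point and keep a final piece. ∎

Following [2], we allow the fast component to be merely measurable. An *auxiliary solution* is a measurable $y:[0,\tau]\to\mathcal C$ such that $Py$ is Lipschitz and
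$$\frac{d}{dt}Py=PF(y)\ \text{ a.e.},\qquad \ell(y):=1-\operatorname{ess\,sup}_t\gamma(y(t))>0 .$$
We identify functions that agree a.e., and always use the continuous version of $Py$. The solution *ends at* $y^1\in\mathcal C$ if $Py(\tau)=Py^1$.

**Lemma 3.2.** *If an auxiliary solution $y$ on $[0,\tau]$ ends at $y^1$, there are trajectories $y_k$ on $[0,\tau]$ with $y_k(\tau)=y^1$ and $Py_k\to Py$ uniformly.*

**Proof.** Put $y(t)=y^1$ for $t>\tau$, and let $\bar y_k(t)=k\int_t^{t+1/k}y$. These curves are Lipschitz, lie in one compact subset of $\mathcal C$, and satisfy $\bar y_k(\tau)=y^1$. Moreover, $\bar y_k\to y$ in $L^1$ and $P\bar y_k\to Py$ uniformly. Solve
$$\dot z_k=PF(z_k+Q\bar y_k),\qquad z_k(\tau)=Py^1 .$$
By Grönwall's inequality, $z_k\to Py$ uniformly. Thus $y_k=z_k+Q\bar y_k$ satisfies $y_k-\bar y_k\to0$ uniformly, and it is a trajectory for large $k$. ∎

For an auxiliary solution $y$ and $p\in C^1([0,\tau];H)$ we write
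$$\xi=\dot p+DF(y)^\top p,\qquad E=\sigma(\xi)-\langle\xi,y\rangle\ge0 . \tag{6}$$
The next lemma is an approximate maximum principle for the problem of starting as deep as possible. A logarithmic barrier keeps the solutions inside $\mathcal C$.

**Lemma 3.3.** *Let the system be controllable, and let $y^1\in\mathcal C$ and $\tau,\varepsilon>0$. There are an auxiliary solution $y$ on $[0,\tau]$ ending at $y^1$ and a function $p\in C^1([0,\tau];H)$ such that*
$$\sigma(p(0))\le1,\qquad \langle p(0),y(0)\rangle\ge1-d(y(0))-\varepsilon,\qquad \int_0^\tau E\,dt\le\varepsilon . \tag{7}$$

**Proof.** Assume that no such pair exists. Fix an auxiliary solution $y$ ending at $y^1$, and put
$$\mathcal V=\{v\in L^2: y+v\in\overline{\mathcal C}\text{ a.e.}\},\qquad \mathcal P=\{p\in C^1([0,\tau];H):\sigma(p(0))\le1\},$$
$$\Lambda(v,p)=\big[\langle p(0),y(0)\rangle-1+d(y(0))\big]-\int_0^\tau\langle\xi,v\rangle\,dt .$$
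The bracket is non-positive by (2), and the maximum of the integral over $\mathcal V$ is $\int E\,dt\ge0$. By our assumption, $\min_v\Lambda(v,p)\le-\varepsilon$ for every $p\in\mathcal P$.

Both sets are convex, and $\mathcal V$ is weakly compact. The function $\Lambda$ is affine and continuous in each variable, with the weak topology on $\mathcal V$. The minimax theorem [11] therefore gives $\min_v\sup_p\Lambda=\sup_p\min_v\Lambda$. So there is $v\in\mathcal V$ with $\Lambda(v,p)\le-\varepsilon$ for all $p\in\mathcal P$.

We may add to $p$ any multiple of a function $\varphi\in C^1([0,\tau];H)$ with $\varphi(0)=0$. Hence $\int\langle\dot\varphi+DF(y)^\top\varphi,v\rangle\,dt=0$ for all such $\varphi$. This means that $Pv$ has a Lipschitz version with
$$\frac{d}{dt}Pv=P\,DF(y)v,\qquad Pv(\tau)=0 .$$
It follows that $-\int\langle\xi,v\rangle\,dt=\langle p(0),Pv(0)\rangle$. Maximizing $\Lambda$ over $p(0)$, we obtain
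$$d(y(0)+v(0))\ge d(y(0))+\varepsilon .$$

For $0<s\le1/4$, define $y_s=z_s+Q(y+sv)$, where $\dot z_s=PF(y_s)$ and $z_s(\tau)=Py^1$. The function $P(y+sv)$ satisfies the same equation up to an error $O(s^2)$, because $|v|\le\operatorname{diam}\mathcal C$. By Grönwall's inequality, $|y_s-y-sv|\le Ms^2$, with $M$ independent of $y$, $v$ and $s$. Convexity of $\gamma$ and concavity of $d$ now give, after enlarging $M$,
$$\ell(y_s)\ge(1-s)\ell(y)-Ms^2,\qquad d(y_s(0))\ge d(y(0))+s\varepsilon-Ms^2 .$$

Consider the functional
$$J(y)=-d(y(0))-\frac\varepsilon4\log\ell(y)\ge-1 .$$
By Lemma 3.1(iii), it takes some finite value $J_0$ on an auxiliary solution ending at $y^1$. On the set $\{J\le J_0\}$ we have $\ell\ge\ell_0>0$. Fix $s\le1/4$ with $Ms\le\min(\ell_0,\varepsilon/8)$. For every $y$ in this set, $\ell(y_s)\ge(1-2s)\ell(y)$, so $y_s$ is again an auxiliary solution ending at $y^1$. Since $-\log(1-2s)\le3s$,
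$$J(y_s)\le J(y)-s\varepsilon+\frac{s\varepsilon}{8}+\frac{3s\varepsilon}{4}=J(y)-\frac{s\varepsilon}8 .$$
Iterating this step contradicts $J\ge-1$. ∎

Where $p\ne0$, let $\xi^\perp$ be the component of $\xi$ orthogonal to $p$, and put
$$N=\sigma(p),\qquad \theta=1-\frac{\langle p,y\rangle}{N},\qquad \eta=\frac{|\xi^\perp|}{N}.$$
The function $\theta$ is the normalized distance from $y$ to the supporting hyperplane with normal $p$. It is locally Lipschitz because $p\in H$, and $\theta\ge d(y)>0$.

**Lemma 3.4.** *Let the system be controllable. There is a constant $L$, independent of $y$, $p$ and $\tau$, such that for a.e. $t$ with $p\ne0$ and $\theta\le1/2$,*
$$\dot\theta\le\frac EN-\rho(\theta)\,\eta+L\theta, \tag{8}$$
$$\frac{d}{dt}\langle p,y\rangle\ge-E-L\langle p,y\rangle . \tag{9}$$

**Proof.** Fix a time $t$ at which $N$ is differentiable and the equation for $Py$ holds. By Lemma 3.1(i), choose $x\in\mathcal C(p(t))$ with $\langle p(t),F(x)\rangle=0$. The non-negative function $N(\cdot)-\langle p(\cdot),x\rangle$ vanishes at $t$, so $\dot N=\langle\dot p,x\rangle$ there. Differentiating $\theta N=N-\langle p,y\rangle$ gives
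$$N\dot\theta=\langle\dot p,(1-\theta)x-y\rangle+\langle p,F(x)-F(y)\rangle . \tag{10}$$
Substituting $\dot p=\xi-DF(y)^\top p$, we get
$$N\dot\theta=\langle\xi,(1-\theta)x-y\rangle+\langle p,F(x)-F(y)-DF(y)(x-y)\rangle+\theta\langle p,DF(y)x\rangle .$$
By (5), the sum of the last two terms is at most $LN\theta$.

The set $\overline{\mathcal C}$ contains $(1-\theta)x+v$ for all $v\perp p$ with $|v|\le\rho(\theta)$. Maximizing $\langle\xi,v\rangle$ over these $v$ yields
$$\langle\xi,(1-\theta)x\rangle\le\sigma(\xi)-\rho(\theta)|\xi^\perp| .$$
This proves (8). The point $x$ does not appear in (8), so it need not be chosen measurably in $t$.

For (9), write
$$\frac{d}{dt}\langle p,y\rangle=\sigma(\xi)-E+\langle p,F(y)-DF(y)y\rangle ,$$
and use $\sigma(\xi)\ge0$ and $|p|\le MN\le2M\langle p,y\rangle$. ∎

Condition (K) prevents $\eta$ from staying small near the rim.

**Lemma 3.5.** *Assume (K). There are $\tau,\kappa>0$ with the following property. If $y$ is an auxiliary solution on $[0,\tau]$, $p\in C^1([0,\tau];H\setminus\{0\})$, and $\theta\le\kappa$ on $[0,\tau]$, then $\int_0^\tau\eta\,dt\ge3\kappa$.*

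**Proof.** Otherwise, after shifting time, there are pairs $(y_j,p_j)$ on $[-j,j]$ with $\theta_j\le1/j$ and $\int\eta_j\,dt\le3/j$. The unit vectors $e_j=p_j/|p_j|\in H$ satisfy
$$\dot e_j=-(I-e_je_j^\top)DF(y_j)^\top e_j+\xi_j^\perp/|p_j| .$$
Let $V(e)=-(I-ee^\top)A(e)^\top e$. This field is continuous on the unit sphere. By (5),
$$e_j(t)=e_j(0)+\int_0^tV(e_j)\,dt'+o(1)$$
uniformly on compact intervals. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a solution $e:\mathbb R\to H$ of $\dot e=V(e)$ with $|e|=1$. Then
$$p(t)=e(t)\exp\Big(-\int_0^t\langle e,A(e)^\top e\rangle\,dt'\Big)$$
solves (4) in $H\setminus\{0\}$, contrary to (K). ∎

We now show that a fixed amount of time changes $\Psi(d)$ by a fixed amount, however small the depth is.

**Proposition 3.6.** *Let the system be controllable, assume (K), and take $\tau,\kappa$ from Lemma 3.5. There is $s_0>0$ such that every $y^1\in\mathcal C$ is reached in time $\tau$ from a point $y^0$ with*
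$$d(y^0)>s_0\qquad\text{or}\qquad \Psi(d(y^0))\le\Psi(d(y^1))-\kappa .$$

**Proof.** Let $L$ be the constant of Lemma 3.4, and let $\Gamma=e^{L\tau}$. By Lemma A1, we can choose $s_1<\min(\kappa,1/2)$ with $L\tau s_1/\rho(s_1)\le\kappa$. Put $s_0=s_1/(2\Gamma)<1/4$.

Let $\bar d>0$ be the supremum of $d(y(0))$ over the auxiliary solutions on $[0,\tau]$ ending at $y^1$. By Lemma 3.2, trajectories with $y(\tau)=y^1$ give the same supremum. If $\bar d>s_0$, we are done. Assume $\bar d\le s_0$. Since $\Psi$ is continuous, it is enough to prove
$$\Psi(\bar d)\le\Psi(d(y^1))-2\kappa . \tag{11}$$

Take $y$ and $p$ from Lemma 3.3, with $\varepsilon$ small. By (7),
$$\langle p(0),y(0)\rangle\ge\tfrac34,\qquad\theta(0)\le\bar d+\varepsilon .$$
Consider an initial interval on which $p\neq0$ and $\theta\le1/2$. There, (7) and (9) give
$$N\ge\langle p,y\rangle\ge\frac3{4\Gamma}-\varepsilon\ge\frac1{2\Gamma},\qquad\text{so}\qquad\int\frac EN\,dt\le2\Gamma\varepsilon .$$
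Hence (8) implies
$$\theta(t_2)\le\Gamma\big(\theta(t_1)+2\Gamma\varepsilon\big),\qquad t_1\le t_2 . \tag{12}$$
Taking $t_1=0$ shows that $\theta\le s_1<1/2$ for small $\varepsilon$. By continuity, all these estimates hold on the whole of $[0,\tau]$.

Next take $t_2=\tau$ in (12). Since $\theta(\tau)\ge d(y^1)$, we get $\theta\ge d(y^1)/(2\Gamma)$ on $[0,\tau]$ for small $\varepsilon$. Thus $\rho(\theta)\ge c$, where $c>0$ depends on $y^1$ but not on $\varepsilon$.

Divide (8) by $\rho(\theta)$ and integrate. Using Lemma 3.5 and the monotonicity of $s/\rho(s)$, we obtain
$$\Psi(\theta(\tau))-\Psi(\theta(0))\ge\int_0^\tau\eta\,dt-\frac{2\Gamma\varepsilon}c-L\tau\frac{s_1}{\rho(s_1)}\ge2\kappa-\frac{2\Gamma\varepsilon}c .$$
Since $\Psi$ is decreasing, the left-hand side is at most $\Psi(d(y^1))-\Psi(\bar d+\varepsilon)$. Letting $\varepsilon\to0$ gives (11). ∎

The following theorem is our main result.

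**Theorem 3.7.** *Assume Conditions 2.1–2.3, and let the system be controllable.*

*(i) If (K) holds, there is $M$ such that for all $y^0,y^1\in\mathcal C$,*
$$T_{\mathcal C}(y^0,y^1)\le M\big(1+\Psi(d(y^0))+\Psi(d(y^1))\big). \tag{13}$$

*(ii) If (K) fails, there is $c>0$ such that for every $s\in(0,1)$, some point $y\in\mathcal C$ of depth $s$ satisfies $T_{\mathcal C}(y,0)\ge c\log(1/s)$.*

*(iii) If $\partial\mathcal C$ is $C^{1,\mathrm{Dini}}$, then $T_{\mathcal C}$ is bounded if and only if (K) holds.*

**Proof.** (i) Apply Proposition 3.6 repeatedly, going backwards from $y^1$. Since $\Psi\ge0$, we arrive at a point of depth greater than $s_0$ after at most $1+\Psi(d(y^1))/\kappa$ steps, each of duration $\tau$. By time reversal, a point of depth greater than $s_0$ is reached from $y^0$ in at most $1+\Psi(d(y^0))/\kappa$ steps, possibly with other values of the constants. Lemma 3.1(ii) joins these two points in bounded time.

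(ii) Let $p:\mathbb R\to H\setminus\{0\}$ solve (4). Identity (10) holds along every trajectory. With $\dot p=-DF(x)^\top p$, it becomes
$$N\dot\theta=\langle p,F(x)-F(y)-DF(x)(x-y)\rangle+\theta\langle p,DF(x)x\rangle .$$
By (5), $|\dot\theta|\le L\theta$. Start from $(1-s)x^0$, where $x^0\in\mathcal C(p(0))$. This point has depth $s$, and $\theta(0)=s$. When the trajectory reaches the origin, $\theta=1$. Hence its duration is at least $L^{-1}\log(1/s)$.

(iii) This follows from (i), (ii) and Lemma A1. ∎

**Corollary 3.8.** *If a system with affine drift is controllable in a bounded open convex set with $C^{1,\mathrm{Dini}}$ boundary, then its controllability time is bounded.*

**Proof.** After a translation, Conditions 2.1–2.3 hold, and we only need to check (K). Let $F(y)=Ay+a$. If the Kalman condition fails, there is $w\in\mathbb C^n\setminus\{0\}$ with $A^\top w=\lambda w$ and $B^\top w=0$. Along trajectories, $f=w^\top y$ satisfies $\dot f=\lambda f+\beta$, where $\beta=w^\top a$.

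If $\lambda\ne0$, then $|f+\beta/\lambda|$ is monotone in time, and so it is constant on closed trajectories. If $\lambda=0$, then $f$ itself is constant on closed trajectories. Any two points of $\mathcal C$ lie on a closed trajectory, but neither function is constant on an open set. This is a contradiction. ∎

The next theorem shows that the Dini condition and the rate in (13) cannot be improved, whatever the linear system.

**Theorem 3.9.** *Let $F(y)=Ay$, where $(A,B)$ satisfies the Kalman condition and $m<n$, and let $\omega$ be a modulus. There is a strongly convex set $\mathcal C$ with $C^{1,\omega}$ boundary, satisfying Condition 2.1, in which the system is controllable and*
$$c\,\Psi(d(y))\le T_{\mathcal C}(0,y)\le M\big(1+\Psi(d(y))\big),\qquad y\in\mathcal C .$$
*If $\int_0^1\omega(r)\,dr/r=\infty$, then $\Psi$, and hence $T_{\mathcal C}$, is unbounded.*

**Proof.** With $z=Py$ and $w=Qy$, the system reads $\dot z=A_1z+A_2w$, where $w$ is an arbitrary Lipschitz function. The pair $(A_1,A_2)$ satisfies the Kalman condition. By pole placement, we can choose $K$ so that $A_1+A_2K$ has simple eigenvalues, all on the imaginary axis. Replace $w$ by $w-Kz$ and change the basis for $z$. The system becomes
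$$\dot z=Sz+Gw,\qquad S^\top=-S,$$
and $(S,G)$ satisfies the Kalman condition. Such linear changes preserve the depth, strong convexity and the class $C^{1,\omega}$. They change $\rho$ only by bounded factors, so we may work in the new coordinates.

Define
$$\chi(r)=r^2+\int_0^r\omega(r')\,dr',\qquad \mathcal C=\{(z,w):|z|^2+\chi(|w|)<1\}.$$
The defining function is the sum of $|z|^2+|w|^2$ and a convex function, so $\mathcal C$ is strongly convex. Its gradient is $(2z,\,2w+\omega(|w|)w/|w|)$. By concavity of $\omega$, this gradient has modulus of continuity $O(\omega)$ on bounded sets. Thus $\partial\mathcal C$ is $C^{1,\omega}$.

We check controllability. For $\varepsilon>0$, the solutions of $\dot z=(S-\varepsilon GG^\top)z$ have non-increasing norm. They tend to zero, since an eigenvector with an imaginary eigenvalue would be an eigenvector of $S$ in $\ker G^\top$. Starting from $(z^0,w^0)\in\mathcal C$, prescribe
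$$w(t)=-\varepsilon G^\top z(t)+\max(1-t/\varepsilon,0)\,(w^0+\varepsilon G^\top z^0).$$
For $t\le\varepsilon$, the curve stays within $O(\varepsilon)$ of the segment from $(z^0,w^0)$ to $(z^0,0)$. Afterwards, $|z|\le|z^0|+O(\varepsilon)$ and $|w|=O(\varepsilon)$. For small $\varepsilon$, this is a trajectory in $\mathcal C$ tending to $0$. By the Kalman condition, a point $y$ near $0$ can be steered to $0$ in time $1$ along a curve of size $O(|y|)$. Time reversal replaces $(S,G)$ by $(-S,-G)$, so the system is controllable. The upper bound now follows from (13).

Here $d=1-|z|$, and the rim is $\{|z|=1,\ w=0\}$. Let $p\in\Sigma$, $x\in\mathcal C(p)$, $v\perp p$ and $|v|\le r$. At $(1-s)x+v$, the defining function is at most $1-s+2\chi(r)$. Hence $\rho(s)\ge\chi^{-1}(s/2)$. Taking $v=(0,w)$ shows that $\rho(s)\le\chi^{-1}(2s)$. Since $\chi^{-1}$ is concave,
$$\tfrac12\chi^{-1}(s)\le\rho(s)\le2\chi^{-1}(s).$$
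Along a trajectory, $\chi(|w|)\le1-|z|^2\le2d$. Since $S$ is skew-symmetric, it follows that
$$|\dot d|\le\|G\|\,|w|\le4\|G\|\,\rho(d)\quad\text{a.e.}$$
Integration gives $T_{\mathcal C}(0,y)\ge\Psi(d(y))/(4\|G\|)$. Finally,
$$\int_0^1\frac{ds}{\chi^{-1}(s)}=\int_0^{\chi^{-1}(1)}\Big(2+\frac{\omega(r)}r\Big)dr,$$
which proves the last assertion. ∎

For instance, if $\omega(r)=1/\log(1/r)$ near zero, the time in Theorem 3.9 grows like $\log\log(1/d)$.

The following example shows that strong convexity cannot be replaced by strict convexity in Theorem 3.7(ii) and (iii).

**Example 3.10.** Let $\dot y_1=y_2^3$, $\dot y_2=u$, and $\mathcal C=\{y_1^2+y_2^k<1\}$ with $k=2$ or $k=4$. The rim consists of the points $(\pm1,0)$, where $DF=0$. So (K) fails in both cases. By [2, Theorem 3.4], the time between points with different first coordinates is the integral of $(1-y_1^2)^{-3/k}$ between those coordinates. For the disc this is unbounded, as Theorem 3.7 requires. For $k=4$ it is bounded, although the set is smooth and strictly convex. ◊

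**Remark 3.11.** The lower bounds in Theorems 3.7 and 3.9 were obtained from inequalities that also hold for solutions in $\overline{\mathcal C}$. Moreover, $T_{\overline{\mathcal C}}\le T_{\mathcal C}$. Therefore both theorems hold with the compact constraint $\overline{\mathcal C}$ and interior endpoints, provided that controllability is still assumed in the open set.

## 4. Examples

We check Condition (K) for three classes of non-linear systems.

**Example 4.1.** Let $B=e_n$. For $i<n$, assume that $F_i$ depends only on $y_1,\dots,y_{i+1}$ and that $\partial_{i+1}F_i\ne0$ on $\overline{\mathcal C}$. A solution of (4) in $H$ has $p_n\equiv0$. The last equation of (4) then gives $p_{n-1}\equiv0$, the preceding one gives $p_{n-2}\equiv0$, and so on. Thus (K) holds. If such a system is controllable in a strongly convex set with $C^{1,\mathrm{Dini}}$ boundary, its controllability time is bounded. ◊

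**Example 4.2.** Let $\mathcal C$ be the unit ball, and let $\langle F(y),y\rangle=0$ near $\overline{\mathcal C}$. Differentiation gives $DF(y)^\top y=-F(y)$. For $x=p/|p|$, equation (4) becomes $\dot p=|p|F(x)$. So $|p|$ is constant and $\dot x=F(x)$.

A controllable system of this kind therefore has bounded controllability time if and only if no orbit of the uncontrolled motion lies in $H\cap\partial\mathcal C$. This condition is of the type used for stabilization by Jurdjevic and Quinn [9]. ◊

In the next example, both alternatives occur.

**Example 4.3.** Consider a rigid body with distinct moments of inertia and one torque $B=b\in\mathbb R^3$. Its angular momentum $y$ is constrained to the unit ball, and
$$F(y)=(a_1y_2y_3,\ a_2y_3y_1,\ a_3y_1y_2)^\top,\qquad a_1+a_2+a_3=0,\quad a_1a_2a_3\ne0 .$$
Assume that the three numbers $\lambda_i=b_i^2/a_i$ are distinct.

We use the classical theorem that an analytic control-affine system on a connected manifold is controllable if its drift has a dense set of recurrent points and the Lie algebra rank condition holds everywhere [3], [8, Chapter 4]. The drift preserves volume and the open ball, so its recurrent points are dense there. The Lie algebra contains the constant fields $b$, $F(b)$ and $DF(b)F(b)$, whose determinant is
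$$(a_1a_2a_3)^2(\lambda_2-\lambda_1)(\lambda_3-\lambda_1)(\lambda_3-\lambda_2)\neq0 .$$
Replacing the control field by $(1-|y|^2)b$ makes it complete on the ball and does not affect the rank. Hence the system is controllable in $\mathcal C$.

If $b_i=0$, the equilibrium $e_i$ lies in $H\cap\partial\mathcal C$. Conversely, suppose that an orbit lies in this circle. It cannot run around the whole circle, because $F(-y)=F(y)$ gives opposite angular velocities at antipodal points. So the circle contains an equilibrium, which must be one of the points $\pm e_i$. By Example 4.2,
$$\sup_{\mathcal C\times\mathcal C}T_{\mathcal C}<\infty\quad\Longleftrightarrow\quad b_1b_2b_3\ne0 .$$
For $a=(1,-2,1)$, the torque $b=(1,1,2)^\top$ gives a bounded time. The torque $b=(1,1,0)^\top$ gives a controllable system whose worst-case time grows at least logarithmically near the rim. ◊

## 5. Conclusions and further comments

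Under Conditions 2.1–2.3 and with a $C^{1,\mathrm{Dini}}$ boundary, a controllable system has bounded controllability time exactly when (K) holds. The required regularity of the boundary depends neither on the co-dimension of the range of $B$ nor on the controllability indices. By Theorem 3.9, it cannot be lowered for any linear system satisfying the Kalman condition with $m<n$.

Some questions remain.

- For non-linear drift without strong convexity, Example 3.10 shows that (K) is not necessary. We do not know whether it is still sufficient for strictly convex sets with $C^{1,\mathrm{Dini}}$ boundary.
- We assume controllability in the open set. We have not treated systems in which some interior points can be joined only by touching the boundary.
- The constant in (13) comes from compactness and category arguments. It would be useful to have explicit values for systems such as that of Example 4.3.

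## Appendix

This appendix contains the properties of $\rho$ and $\Psi$ used above.

**Lemma A1.** *Under Condition 2.1, $\rho(s)/s\to\infty$ and $\Psi(s)=o(\log(1/s))$ as $s\to0$. If $\partial\mathcal C$ is $C^{1,\mathrm{Dini}}$, then $\Psi$ is bounded.*

**Proof.** A compact $C^1$ boundary is $C^{1,\omega}$ for some modulus $\omega$. Let $\nu$ be the outer unit normal. For $y\ne0$ we have $\nabla\gamma(y)=\nu(x)/\langle\nu(x),x\rangle$, where $x=y/\gamma(y)$. Hence $\nabla\gamma$ has modulus of continuity $M\omega$ on $\{1/4\le\gamma\le2\}$.

Let $p\in\Sigma$, $x\in\mathcal C(p)$ and $s\le1/2$. Then $\nabla\gamma((1-s)x)=p$. For all sufficiently small $r$, and all $v\perp p$ with $|v|\le r$, it follows that
$$\gamma((1-s)x+v)\le1-s+Mr\omega(r).$$
Therefore $\rho(s)\ge r$ whenever $r$ is small and $Mr\omega(r)\le s\le1/2$. Taking $r=ks$, with $k$ fixed and $s\to0$, shows that $\rho(s)/s\to\infty$. Together with (3), this gives $\Psi(s)=o(\log(1/s))$.

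Finally, put $r_j=2^{-j}$ and $\delta_j=Mr_j\omega(r_j)$. For large $j$,
$$\int_{\delta_{j+1}}^{\delta_j}\frac{ds}{\rho(s)}\le\frac{\delta_j}{r_{j+1}}=2M\omega(2^{-j}).$$
The right-hand side is summable when $\int_0^1\omega(r)\,dr/r<\infty$. ∎
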